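# MINIMAX ALIASING ERROR IN ESTIMATING THE BAND-LIMITED PART OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the orthogonal projection of a regression function $f$ on the span of the Whittaker cardinal functions. It is only known that $f$ vanishes outside $[-T,T]$ and has mean power at most $P$ there. Its values are observed with independent Gaussian errors of variance $\sigma^2\ge0$, at a mean rate of $\rho$ times the Nyquist rate. We study the minimax integrated mean-square error per unit time, over all randomized and sequential designs and all estimators, and find its limit as $T\to\infty$ for $\rho\le1$, for integer $\rho$, and for all real $\rho\ge37/4$. For such $\rho\ge1$ and $\sigma^2\le P\sqrt\rho$ the limit is $(P+\sigma^2)/(1+\sqrt\rho)^2$. For $1<\rho<2$ and the same noise levels the error is strictly larger than this value. For the remaining rates it is determined within the factor $49/48$. Independent uniform observation points are suboptimal for every $\rho\ge1$, whatever the estimator.

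2020 *Mathematics Subject Classification*: 62G08, 62K05, 94A20, 65C05.

*Key words and phrases*: band-limited function, cardinal series, aliasing, random design, minimax risk.

## 1. Introduction

Work on cardinal series estimators usually assumes that the regression function is band-limited [11], [12]. Popiński [15] studied such an estimator with Monte Carlo coefficients computed from independent uniform points in $[-T,T]$. He observed, at the end of his Section 4, that it remains meaningful without this assumption. For arbitrary $f\in L^2(\mathbb R)$ it estimates the projection $f_\tau$ of $f$ on the functions band-limited to $[-\pi/\tau,\pi/\tau]$.

No fixed design has this property, since $f$ may vanish at all its points. A random design thus takes the place of an anti-aliasing filter, at the price of turning the out-of-band part of $f$ into noise. The aim of this article is to find how small that price can be made.

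Let $\mathcal F_T$ be the class of real Borel functions which vanish outside $[-T,T]$ and satisfy $\|f\|^2\le 2TP$, where $P>0$ and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. We observe
$$y_j=f(u_j)+\eta_j,\qquad j=1,\dots,n,$$
where $u_j\in[-T,T]$ and the $\eta_j$ are independent $N(0,\sigma^2)$ variables, $\sigma\ge0$.

A *procedure* consists of a design and an estimator $\hat f$, both possibly randomized. Each point $u_j$ may depend on the earlier observations. The number $n$ is drawn before sampling begins and satisfies $En\le 2T\rho/\tau$. We study
$$R_T(\rho)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F_T}\ \frac1{2T}E\|\hat f-f_\tau\|^2 ,$$
and call the supremum the *risk* of the procedure.

By rescaling time we take $\tau=1$. The cardinal functions are then $s_k(t)=K(t-k)$, where $K(t)=\sin(\pi t)/(\pi t)$. We write $F(\xi)=\int f(t)e^{-2\pi i\xi t}dt$ and $B=[-1/2,1/2]$. The projection $\Pi f=f_\tau$ has Fourier transform $F\mathbf 1_B$.

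Put $V=P+\sigma^2$, and for $0\le p\le P$ define
$$\phi_\lambda(p)=\begin{cases}p-\lambda p^2/V,&0\le\lambda\le1,\\[1mm] \dfrac{p(V-p)}{V-p+\lambda p},&\lambda\ge1,\end{cases}\qquad\quad \Phi(\rho)=\max_{0\le p\le P}\phi_\rho(p).$$
For $\rho\ge1$ the maximum is attained at $p=\min\{P,V/(1+\sqrt\rho)\}$, so that
$$\Phi(\rho)=\frac{P+\sigma^2}{(1+\sqrt\rho)^2}\ \text{ if }\sigma^2\le P\sqrt\rho,\qquad \Phi(\rho)=\frac{P\sigma^2}{\sigma^2+\rho P}\ \text{ otherwise}.\tag{1}$$
For $\rho\le1$ we have $\Phi(\rho)=V/(4\rho)$ if $V\le2\rho P$, and $\Phi(\rho)=P-\rho P^2/V$ otherwise.

We shall prove that
$$\lim_{T\to\infty}R_T(\rho)=\Phi(\rho)\quad\text{if }\rho\le1,\ \text{ or }\rho\in\mathbb N,\ \text{ or }\rho\ge37/4,\ \text{ or }\sigma^2\ge\rho P,$$
whereas
$$\liminf_{T\to\infty}R_T(\rho)>\Phi(\rho)\quad\text{if }1<\rho<2\text{ and }\sigma^2<\rho P .$$
For comparison, the untruncated estimator of [15] with $n=2T\rho$ has risk $(P+\sigma^2)/\rho$.

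Our designs are unions of arithmetic progressions. A *comb design of rate* $\lambda$ is a random multiset
$$X=\{(k+z_{il}+U_i)/b_i:\ k\in\mathbb Z,\ 1\le l\le m_i,\ 1\le i\le q\}.$$
Here $q$ and the $m_i$ are fixed positive integers. The frequencies $b_i\ge1$ and the offsets $z_{il}$ may be random, but $\sum_i m_ib_i=\lambda$ must hold surely. The shifts $U_i$ are uniform on $[0,1)$, and independent of each other and of the frequencies and offsets.

We observe $f$ at the points of $X\cap[-T,T]$, whose expected number is $2T\lambda$, and use the estimator
$$\hat f_a(t)=\frac a\lambda\sum_jy_jK(t-u_j)=a\sum_{k\in\mathbb Z}\hat c_ks_k(t),\qquad \hat c_k=\frac1\lambda\sum_jy_js_k(u_j).\tag{2}$$
This is the Monte Carlo cardinal series multiplied by a constant $a\in[0,1]$.

With $S_{ik}=\sum_le^{2\pi ikz_{il}}$, the *aliasing function* of the design is
$$A(\xi)=E\sum_{i=1}^q b_i^2\sum_{k\ne0}|S_{ik}|^2\,\mathbf 1\{|\xi-kb_i|<1/2\}.$$
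It is even, and it vanishes on $B$ because $b_i\ge1$.

LEMMA 1.1. *For a comb design of rate $\lambda$ and $f\in\mathcal F_T$,*
$$E\|\hat f_a-\Pi f\|^2=(1-a)^2\|\Pi f\|^2+\frac{a^2}{\lambda^2}\int A|F|^2+\frac{2Ta^2\sigma^2}{\lambda}.$$

*Proof.* The errors contribute the last term, since $\|K\|=1$. The rest of $\hat f_a$ has Fourier transform $(a/\lambda)\mathbf 1_B\sum_iG_i$, where $G_i(\xi)$ is the sum of $f(x)e^{-2\pi i\xi x}$ over the $i$th component of $X$.

Fix the frequencies and offsets. As a function of $U_i$, the sum $G_i(\xi)$ is periodic and square integrable over a period. Its Fourier coefficients are $b_iS_{ik}F(\xi+kb_i)$, $k\in\mathbb Z$. Hence the $G_i(\xi)$ are independent, their means add up to $\lambda F(\xi)$, and their variances are
$$b_i^2\sum_{k\ne0}|S_{ik}|^2|F(\xi+kb_i)|^2.$$
It remains to integrate over $\xi\in B$ and to average over the frequencies and offsets. ∎

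Section 2 derives upper bounds from this identity, and Section 3 constructs optimal designs for non-integer rates. Section 4 contains the lower bound for arbitrary procedures. The exceptional range $1<\rho<2$ is the subject of Section 5.

## 2. Upper bounds on the integrated mean-square error

Call a comb design of rate $\lambda$ *flat* if $A\le\lambda$ almost everywhere. For example, the union of $m$ independently shifted copies of $\mathbb Z$ has $A=m$ almost everywhere outside $B$. So flat designs exist for all integer rates.

LEMMA 2.1. *Let $M$ be a random variable with finitely many values, each of which is zero or the rate of a flat design. If $EM\le\rho$, then for every $T>0$,*
$$R_T(\rho)\le\max_{0\le p\le P}E\phi_M(p).$$

*Proof.* Let $p$ maximize $\psi=E\phi_M$ on $[0,P]$, and put $v=V-p$. Draw $M$. If $M=0$, use the zero estimator. If $M=\lambda\ge1$, use a flat design of rate $\lambda$ and the estimator (2) with $a=\lambda p/(v+\lambda p)$.

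Let $p'=\|\Pi f\|^2/(2T)$. By Lemma 1.1, the error per unit time given $M=\lambda\ge1$ is at most
$$(1-a)^2p'+\frac{a^2}\lambda(V-p')=\phi_\lambda(p)+\phi_\lambda'(p)(p'-p),\qquad \phi_\lambda'(p)=\frac{v^2-\lambda p^2}{(v+\lambda p)^2}.$$
Given $M=0$ it equals $p'=\phi_0(p)+\phi_0'(p)(p'-p)$. Averaging over $M$ gives the bound $\psi(p)+\psi'(p)(p'-p)$. This is at most $\psi(p)$, because $p$ is a maximizer and $p'\in[0,P]$. ∎

THEOREM 2.1. *Let $T>0$. If $\rho\le1$, or $\rho\in\mathbb N$, or $\sigma^2\ge\rho P$, then $R_T(\rho)\le\Phi(\rho)$. For every $\rho\ge1$, with $m=\lfloor\rho\rfloor$,*
$$R_T(\rho)\le\Big(1+\frac1{4(m+1)(m+2)}\Big)\Phi(\rho).\tag{3}$$

*Proof.* Write $\rho=m+\theta$ with $m=\lfloor\rho\rfloor$. Let $M=m+1$ with probability $\theta$, and $M=m$ otherwise. If $m=0$ or $\theta=0$, then $E\phi_M=\phi_\rho$, and Lemma 2.1 gives $R_T(\rho)\le\Phi(\rho)$.

For $m\ge1$ the formula for $\phi'_\lambda$ shows that the maximizer $p$ of $E\phi_M$ satisfies $0<p\le v$. With $c=v/p\ge1$ we have $\phi_\lambda(p)=v/(c+\lambda)$, and so
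$$\frac{E\phi_M(p)}{\phi_\rho(p)}=1+\frac{\theta(1-\theta)}{(c+m)(c+m+1)} .$$
This proves (3).

Finally, let $\rho\ge1$ and $\sigma^2\ge\rho P$. A single progression of frequency $\rho$ has $A\le\rho^2$. Take $a=\rho P/(\sigma^2+\rho P)$, so that $a\le1-a$. Lemma 1.1 bounds the risk by $(1-a)^2P+a^2\sigma^2/\rho=\Phi(\rho)$. ∎

## 3. Flat designs with non-integer rates

A progression of frequency $b>1$ contributes $b$ to the rate, but its contribution to $A$ has peaks of height $b^2$. We smooth these peaks by making $b$ random, and add a second progression to keep the total rate constant. A small excess of aliasing remains. It is absorbed by a periodic pattern of mutually repelling points.

LEMMA 3.1. *For every $\beta\in[9/4,13/4]$ there is a comb design of rate $\beta$ such that, for $x>0$,*
$$A(x+1/2)\le\beta+\min\Big\{\frac{13}6,\ \frac{15}{x^2}+\frac{15}{(x+1)^2}\Big\}.$$

*Proof.* Write $\beta=2+2w$, where $1/8\le w\le5/8$. Let $b$ have the triangular density
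$$\varphi(b)=(w-|b-1-w|)_+/w^2,$$
which is supported on $[1,1+2w]$. Take two progressions with frequencies $b$ and $\beta-b$. These frequencies have the same law, so
$$A(x+1/2)=2E\,b^2\big(\lfloor(x+1)/b\rfloor-\lfloor x/b\rfloor\big).\tag{4}$$
The difference of the integer parts is at most one. Hence
$$A(x+1/2)-\beta\le2Eb^2-\beta=2w+\tfrac73w^2\le\tfrac{415}{192}<\tfrac{13}6 .$$

For the second bound, let $\{\cdot\}$ denote the fractional part. By (4) we have $A(x+1/2)=\beta+W(x)-W(x+1)$, where
$$W(x)=2E\,b^2\big(\{x/b\}-\tfrac12\big)=\int u(h)\big(\{xh\}-\tfrac12\big)dh,\qquad u(1/b)=2b^4\varphi(b).$$
The function $u$ is continuous and compactly supported, and
$$-u'(1/b)=\begin{cases}2b^5(5b-4)/w^2,&1<b<1+w,\\ 2b^5(4+8w-5b)/w^2,&1+w<b<1+2w.\end{cases}$$
The first expression is positive and increasing. There is a downward jump at $b=1+w$, and the second expression is decreasing because $w<1$. Counting also the jumps at the ends of the support, the total variation of $u'$ is
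$$\frac4{w^2}\big[(1+w)^5(1+5w)+(1+2w)^6\big].$$
This is a combination of integer powers of $w$ with positive coefficients, so it is convex. It is below $1727$ at $w=1/8$ and below $1808$ at $w=5/8$.

The periodic function $Q(x)=\{x\}(\{x\}-\frac12)(\{x\}-1)/6$ is continuously differentiable. It satisfies $Q''(x)=\{x\}-\frac12$ off the integers, and $|Q|\le1/(72\sqrt3)$. Two integrations by parts give
$$|W(x)|=\frac1{x^2}\Big|\int Q(xh)\,du'(h)\Big|\le\frac{1808}{72\sqrt3\,x^2}<\frac{15}{x^2},$$
which completes the proof. ∎

LEMMA 3.2. *There is a comb design of rate $7$ such that $A(\xi)=7-D_k$ for $|\xi-k|<1/2$, $k=1,2,\dots$, where*
$$D_k\ge\frac{13}6\quad(1\le k\le4),\qquad D_k\ge\frac{15}{(k-1)^2}+\frac{15}{k^2}\quad(k\ge5).$$

*Proof.* We use one component, with frequency $1$ and seven offsets. Given a set $J$ of seven integers, let the offsets have the density
$$\frac1{7!}\Big|\det\big(e^{2\pi ijz_l}\big)_{j\in J,\ 1\le l\le7}\Big|^2\quad\text{on }[0,1)^7 .$$
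Expanding the determinant and using orthogonality, we find that two distinct offsets $z,z'$ have joint density
$$\frac1{42}\Big(49-\Big|\sum_{j\in J}e^{2\pi ij(z-z')}\Big|^2\Big).$$
Therefore, for $k\ge1$,
$$E\Big|\sum_le^{2\pi ikz_l}\Big|^2=7-\#\{(j,j')\in J^2:\ j-j'=k\}.$$

Now make $J$ random. Let $L=1$ with probability $1/3$, and otherwise let $L$ have density $x^{-2}$ on $(1,\infty)$. Let $U$ be uniform on $[0,1)$ and independent of $L$. Put
$$J=\{\lfloor lL+U\rfloor:\ l=0,\dots,6\}.$$
These seven integers are distinct since $L\ge1$. Given $L$, two of them whose indices differ by $j$ are at distance $k$ with probability $(1-|jL-k|)_+$. So $A$ has the stated form, with
$$D_k=\sum_{j=1}^6(7-j)\,E(1-|jL-k|)_+ .$$

In particular $D_1=2+4(1-\ln2)>13/6$. Conditionally on $L>1$, the variable $jL$ has density $j/x^2$ on $(j,\infty)$. For $j<k$, Jensen's inequality gives
$$\int_{k-1}^{k+1}\frac j{x^2}(1-|x-k|)\,dx\ge\frac j{k^2}.$$
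Consequently,
$$D_k\ge\frac{(7-k)_+}3+\frac2{3k^2}\sum_{j=1}^{\min(k-1,6)}j(7-j).$$
The resulting bounds are compared below with the required ones.

| $k$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|
| lower bound on $D_k$ | $8/3$ | $68/27$ | $13/6$ | $26/15$ | $34/27$ | $112/(3k^2)$ |
| required | $13/6$ | $13/6$ | $13/6$ | $123/80$ | $61/60$ | at most $425/(12k^2)$ |

In each column the first entry is at least the second. ∎

THEOREM 3.1. *For every real $\rho\ge37/4$ there is a flat design of rate $\rho$. Hence $R_T(\rho)\le\Phi(\rho)$ for all $T>0$.*

*Proof.* Write $\rho=\beta+7+m$ with $\beta\in[9/4,13/4)$ and an integer $m\ge0$. Take the union of the designs of Lemmas 3.1 and 3.2 and of $m$ shifted copies of $\mathbb Z$, all independent. Their aliasing functions add.

If $k-1<x<k$ for an integer $k\ge1$, the minimum in Lemma 3.1 is at most $D_k$. Therefore
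$$A(x+1/2)\le(\beta+D_k)+(7-D_k)+m=\rho.$$
So the design is flat, and Lemma 2.1 applies with $M=\rho$. ∎

*Remark.* Wherever we have proved $R_T(\rho)\le\Phi(\rho)$, risk $\Phi(\rho)+o(1)$ is attainable with never more than $n_0=\lfloor2T\rho\rfloor$ observations.

For $\rho\ge1$ the design consists of at most $\rho$ progressions, so it has at most $\rho+1$ surplus points. Delete the surplus uniformly at random. The deleted part of (2) has expected squared norm at most $(\rho+1)^2n_0^{-1}E\sum_jy_j^2=O(1)$, so the risk changes by $O(T^{-1/2})$.

For $\rho<1$, our procedure observes either all of $(\mathbb Z+U)\cap[-T,T]$ or nothing. The functions $K(\cdot-x)$, $x\in\mathbb Z+U$, form an orthonormal basis of the range of $\Pi$. Hence, given $U$ and with the same weight $a$, the error depends only on the probabilities with which the individual points are observed. A uniformly chosen subset of size $n_0$ changes these probabilities from $\rho$ to $\rho+O(1/T)$.

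## 4. Lower bound for arbitrary procedures

We reduce the problem to linear prediction of a Gaussian process. For a finite multiset $Y=\{x_j\}$ and real weights $\alpha=(\alpha_j)$, put
$$\hat\alpha(\xi)=\sum_j\alpha_je^{2\pi i\xi x_j},\qquad I=\int_B|\hat\alpha-1|^2,\qquad H=\int_B|\hat\alpha(\xi+\rho)|^2d\xi .$$
For $p,\varepsilon\ge0$ with $p+\varepsilon\le P$, define
$$r_{p,\varepsilon}(Y)=\min_\alpha\big[pI+\varepsilon H+(V-p-\varepsilon)|\alpha|^2\big],$$
where $|\alpha|$ is the Euclidean norm. Taking $\alpha=0$ shows that $r_{p,\varepsilon}\le p$.

LEMMA 4.1. *Fix $p,\varepsilon$ as above, with $\varepsilon=0$ if $\rho\le1$, and let $\gamma>0$. For all sufficiently large $T$, every procedure has risk at least*
$$E\,r_{p,\varepsilon}(X-t)-\gamma .$$
*Here $X$ is a random multiset obtained by running the procedure on a random regression function and moving each observation point by at most $1/8$. The variable $t$ is uniform on $[-T,T]$ and independent of $X$.*

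*Proof.* Let $g$ and $h$ be independent centred stationary Gaussian processes with covariance functions $pK(t)$ and $\varepsilon K(t)\cos(2\pi\rho t)$. Their spectral densities are $p\mathbf 1_B$ and $\frac\varepsilon2(\mathbf 1_{B+\rho}+\mathbf 1_{B-\rho})$. The latter vanishes on $B$.

Fix $\kappa\in(0,1)$ and $\delta\in(0,1/4)$. Divide $[-T,T]$ into equal cells of length between $\delta/2$ and $\delta$, and let $c(t)$ be the centre of the cell containing $t$. Attach to the centres independent $N(0,P-p-\varepsilon)$ variables $\zeta_c$, independent of $g$ and $h$. With $\mathbf 1_T$ the indicator of $[-T,T]$, put
$$f_0(t)=\mathbf 1_T(t)\big[g(c(t))+h(c(t))+\zeta_{c(t)}\big],\qquad f=\kappa f_0 .$$
All terms $o(1)$ below refer to $T\to\infty$ and are uniform over procedures.

*Step 1: the constraint on $f$.* The variable $\|f_0\|^2/(2T)$ has mean $P$. Its variance tends to zero, because the covariances of the cell values tend to zero with distance. Hence the event $f\notin\mathcal F_T$ has probability $o(1)$ and contributes $o(T)$ to $E\|f\|^2$. We may assume $\|\hat f\|^2\le2TP$, since projecting on this ball does not increase the risk. Thus the risk is at least
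$$\frac1{2T}E\|\hat f-\Pi f\|^2-o(1),$$
where the expectation now includes $f$.

*Step 2: the target.* We claim that, with $C$ independent of $\delta$,
$$\frac1{2T}E\|\Pi f_0-g\mathbf 1_T\|^2\le C\delta+o(1).\tag{5}$$
Replacing $(g+h)(c(t))$ by $(g+h)(t)$ costs $O(\delta^2)$ in mean square, since the covariances are smooth. The indicator of a cell of length $\ell$ has a projection of squared norm at most $\ell^2$. So the variables $\zeta_c$ contribute at most $P\delta$.

For a stationary process multiplied by $\mathbf 1_T$, the expected squared modulus of the Fourier transform, divided by $2T$, is the spectral density convolved with a Fejér kernel. It converges to that density in $L^1$. Hence $E\|g\mathbf 1_T-\Pi(g\mathbf 1_T)\|^2$ and $E\|\Pi(h\mathbf 1_T)\|^2$ are $o(T)$. This proves (5).

*Step 3: the conditional variance.* Condition on the randomization of the procedure. Then $n$ is fixed, and each $u_j$ is a function of the earlier observations. By induction on $j$, the conditional law of $g(t)$ and the cell values given the data is Gaussian. Its covariance is the one it would have if the realized points had been fixed in advance.

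Put $x_j=c(u_j)$ and $X=\{x_j\}$. For fixed points, the conditional variance of $g(t)$ is the mean-square error of its best linear predictor from
$$y_j/\kappa=g(x_j)+h(x_j)+\zeta_{x_j}+\eta_j/\kappa .$$
By symmetry and convexity, the weights $\alpha_j$ may be taken equal for observations in the same cell. The terms $\zeta_{x_j}+\eta_j/\kappa$ then contribute at least $(V-p-\varepsilon)|\alpha|^2$. The processes $g$ and $h$ contribute $pI$ and $\varepsilon H$, computed for $X-t$. So the conditional variance is at least $r_{p,\varepsilon}(X-t)$, and
$$\frac1{2T}E\|\hat f-\kappa g\mathbf 1_T\|^2\ge\kappa^2E\,r_{p,\varepsilon}(X-t).$$

By the three steps and the triangle inequality, the risk is at least
$$\Big(\kappa\sqrt{E\,r_{p,\varepsilon}(X-t)}-\sqrt{C\delta}-o(1)\Big)_+^2-o(1).$$
Since $r_{p,\varepsilon}\le P$, it suffices to take $\kappa$ close to $1$ and $\delta$ small. ∎

The multiset $Y=X-t$ of Lemma 4.1 satisfies
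$$E\sum_{x\in Y}\psi(x)\le\frac{E\,\#X}{2T}\int\psi\le\rho\int\psi\qquad\text{for all measurable }\psi\ge0.\tag{6}$$
In particular, $\Lambda=\Lambda(Y)=\sum_{x\in Y}K(x)^2$ has $E\Lambda\le\rho$.

Suppose $\rho\ge1$ and set
$$p=\min\Big\{P,\frac V{1+\sqrt\rho}\Big\},\qquad v=V-p,\qquad a=\frac{\rho p}{v+\rho p}.\tag{7}$$
Then $p,v>0$, $p(1-a)=va/\rho$ and $\Phi(\rho)=p(1-a)^2+va^2/\rho$. For weights $\alpha$ on $Y$, define
$$\Delta=p\int_B|\hat\alpha-a|^2+v\sum_j\Big(\alpha_j-\frac a\rho K(x_j)\Big)^2 .$$
Expand the squares and use $\int_B\hat\alpha=\sum_j\alpha_jK(x_j)$. This gives the identity
$$pI+v|\alpha|^2=\Phi(\rho)+\Delta+\frac{va^2}{\rho^2}(\rho-\Lambda).\tag{8}$$

By the Cauchy–Schwarz inequality, $\sum_j\alpha_jK(x_j)$ is within $\sqrt{\Delta/p}$ of $a$ and within $\sqrt{\Lambda\Delta/v}$ of $a\Lambda/\rho$. Since $E\Lambda\le\rho$, it follows that
$$E|\Lambda-\rho|\le C_1\sqrt{E\Delta},\tag{9}$$
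where $C_1$ depends only on $\rho$, $P$ and $\sigma$.

THEOREM 4.1. *For every $\rho>0$ we have $\liminf_{T\to\infty}R_T(\rho)\ge\Phi(\rho)$.*

*Proof.* We apply Lemma 4.1 with $\varepsilon=0$. For $\rho\ge1$, identity (8) and $E\Lambda\le\rho$ give $Er_{p,0}(Y)\ge\Phi(\rho)$.

Let $\rho<1$. Take any $0<p<P$ and put $v=V-p$. For $X=\{x_j\}$, let $G=(K(x_i-x_j))_{i,j}$ and $k_t=(K(x_j-t))_j$. Then
$$r_{p,0}(X-t)=p-p^2k_t^{\top}(pG+v\,\mathrm{Id})^{-1}k_t,\qquad\int_{\mathbb R}k_tk_t^{\top}dt=G .$$
The eigenvalues $d_j$ of $G$ are nonnegative and have mean $1$. By concavity of $d\mapsto d/(pd+v)$,
$$\int_{-T}^Tr_{p,0}(X-t)\,dt\ge2Tp-\sum_j\frac{p^2d_j}{pd_j+v}\ge2Tp-\frac{p^2}V\,\#X .$$
Hence $Er_{p,0}(Y)\ge\phi_\rho(p)$, and we take the supremum over $p$. ∎

Together with Theorems 2.1 and 3.1, this gives the main result.

COROLLARY 4.1. *If $\rho\le1$, or $\rho\in\mathbb N$, or $\rho\ge37/4$, or $\sigma^2\ge\rho P$, then*
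$$\lim_{T\to\infty}R_T(\rho)=\Phi(\rho).$$
*For every $\rho>0$, all limit points of $R_T(\rho)/\Phi(\rho)$ as $T\to\infty$ lie in $[1,25/24]$. For $\rho\ge2$ they lie in $[1,49/48]$.*

COROLLARY 4.2. *Let $\rho\ge1$. There is $c>0$ such that, for all large $T$, every estimator based on $\lfloor2T\rho\rfloor$ independent uniform points in $[-T,T]$ has risk at least $\Phi(\rho)+c$.*

*Proof.* The number of design points within $1/4$ of $t$ is asymptotically Poisson with mean $\rho/2$. So it exceeds $3\rho+3$ with probability bounded away from zero. On this event $\Lambda\ge\rho+1$, because $K^2>1/3$ on $[-1/2,1/2]$.

By (9), applied to the minimizing weights, $E\Delta$ is bounded below by a positive constant independent of $\gamma$. The assertion follows from (8) and Lemma 4.1. ∎

## 5. Rates between the Nyquist rate and twice that rate

Inequality (9) suggests that an optimal design must satisfy $\sum_xK(t-x)^2\equiv\rho$. For $\rho=1$ and the integers, this is the identity $\sum_ks_k^2\equiv1$ of [15, Lemma 1.2]. Below $\rho=2$ that identity has a converse.

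LEMMA 5.1. *Let $1\le\rho<2$, and let $Y\subset\mathbb R$ be a multiset such that $\sum_{x\in Y}K(t-x)^2=\rho$ for all real $t$. Then $Y=x_0+\rho^{-1}\mathbb Z$ for some $x_0$.*

*Proof.* The hypothesis bounds the number of points of $Y$ in any unit interval. Let $\mu$ be the counting measure of $Y$ and $\nu=\mu-\rho\,dt$, so that $K^2*\nu=0$.

We first estimate the Poisson integral of $\mu$. For $y\ge1$ let $\mathcal P_y(t)=y/(\pi(t^2+y^2))$, and let $q_y$ be the function with Fourier transform $e^{-2\pi y\max(|\xi|,1)}$. The integral of this transform and the total variation of its derivative are both $O(ye^{-2\pi y})$. Hence
$$|q_y(t)|\le \frac{Cye^{-2\pi y}}{1+t^2}.$$

The Fourier transforms of $\mathcal P_y-q_y$ and $K^2$ are $(e^{-2\pi y|\xi|}-e^{-2\pi y})_+$ and $(1-|\xi|)_+$. Their ratio on $(-1,1)$ extends to a compactly supported Lipschitz function, which is the Fourier transform of some $\chi\in L^1$. Thus $\mathcal P_y-q_y=\chi*K^2$. By Fubini's theorem $\mathcal P_y*\nu=q_y*\nu$, and so, uniformly in $t$,
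$$(\mathcal P_y*\mu)(t)=\rho+O(ye^{-2\pi y}).\tag{10}$$

Let $m$ be the multiplicity of $0$ in $Y$, and put
$$\Psi(z)=z^m\prod_{x\in Y,\ x\ne0}(1-z/x)e^{z/x},\qquad z=t+iy .$$
This entire function is real on $\mathbb R$, and $|\Psi(t+iy)|$ increases with $|y|$. For $y>0$ we have $\operatorname{Im}(\Psi'/\Psi)=-\pi\,\mathcal P_y*\mu$.

By (10), the gradient estimate for harmonic functions and the Cauchy–Riemann equations, $(\Psi'/\Psi)'=O(ye^{-2\pi y})$ uniformly for $y\ge2$. Integrating along vertical lines gives
$$\Psi'/\Psi=c-i\pi\rho+O(ye^{-2\pi y})$$
with $c$ real. The constant $c$ does not depend on $t$, because the derivative tends to zero uniformly.

Multiply $\Psi$ by $e^{-cz}$. This preserves its zeros, its reality on $\mathbb R$ and the monotonicity of its modulus. A second integration then gives a constant $C_0\ne0$ such that
$$\Psi(z)=C_0e^{-i\pi\rho z}\big(1+O(ye^{-2\pi y})\big),\qquad y\ge2 .$$

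Consider the entire function
$$\Psi(z)-C_0e^{-i\pi\rho z}-\overline{C_0}\,e^{i\pi\rho z}.$$
For $y\ge2$ it is $O(ye^{-\pi(2-\rho)y}+e^{-\pi\rho y})$, which tends to zero as $y\to\infty$ since $\rho<2$. The same holds in the lower half-plane by symmetry. In the strip $|y|\le2$ it is bounded, by the monotonicity of $|\Psi|$. By Liouville's theorem it vanishes identically. Thus $\Psi(z)=2|C_0|\cos(\pi\rho z-\arg C_0)$, and the zeros of this function form the asserted progression. ∎

An optimal design would therefore have to look locally like a single progression. But a progression confuses the band $B$ with $B+\rho$, and the next proof exploits this.

THEOREM 5.1. *Let $1<\rho<2$. Then $\liminf_{T\to\infty}R_T(\rho)>\Phi(\rho)$ if and only if $\sigma^2<\rho P$.*

*Proof.* The case $\sigma^2\ge\rho P$ is covered by Corollary 4.1. Let $\sigma^2<\rho P$, and take $p,v,a$ from (7). Either $v=p\sqrt\rho$, or $p=P$ and $v=\sigma^2$. In both cases $v<\rho p$, so $a>1/2$.

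Suppose that the lower limit equals $\Phi(\rho)$. For small $\varepsilon>0$, apply Lemma 4.1 with parameters $(p-\varepsilon,\varepsilon)$ and $\gamma=\varepsilon^2/2$. We obtain $T\ge1/\varepsilon$ and a random multiset $Y=X-t$ such that
$$E\,r_{p-\varepsilon,\varepsilon}(Y)\le\Phi(\rho)+\varepsilon^2 .$$
Let $\alpha$ be the minimizing weights. Comparison with $\alpha=0$ shows that $I\le1$. From (8) and $E\Lambda\le\rho$ we get
$$E\Delta+\varepsilon(EH-EI)\le\varepsilon^2 .$$
Hence $E\Delta\to0$ as $\varepsilon\to0$, and $EH\le EI+\varepsilon$. Since $\sqrt I\le1-a+\sqrt{\Delta/p}$, it follows that
$$\limsup_{\varepsilon\to0}EH\le(1-a)^2.\tag{11}$$

Put $\Gamma(Y)=\sum_{x\in Y}K(x)^2e^{2\pi i\rho x}$. By the Cauchy–Schwarz inequality,
$$\sqrt H\ge\Big|\int_B\hat\alpha(\xi+\rho)\,d\xi\Big|=\Big|\sum_j\alpha_jK(x_j)e^{2\pi i\rho x_j}\Big|\ge\frac a\rho|\Gamma(Y)|-\sqrt{\frac{\Lambda\Delta}v}.$$
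Together with (11), this gives
$$\limsup_{\varepsilon\to0}E|\Gamma(Y)|\le\rho\,\frac{1-a}a<\rho .$$

Choose $\rho'$ strictly between the last two numbers. By Markov's inequality, the event $|\Gamma(Y)|\le\rho'$ has probability bounded away from zero for small $\varepsilon$. By (6), we have $E\sum_{x\in Y}(1+|x|)^{-3/2}\le4\rho$. So for a large constant $C_2$ the event
$$|\Gamma(Y)|\le\rho',\qquad\sum_{x\in Y}(1+|x|)^{-3/2}\le C_2\tag{12}$$
also has probability bounded away from zero.

By (9), $\Lambda(Y)\to\rho$ in probability. For fixed real $z$, the laws of $Y$ and $Y-z$ differ by at most $|z|/(2T)$ in total variation. Hence $\Lambda(Y-z)\to\rho$ in probability as well. Enumerate the rationals. For every $N$ there is then a realization $Y_N$ which satisfies (12), and for which $|\Lambda(Y_N-z)-\rho|\le1/N$ at the first $N$ rationals $z$.

By (12), a subsequence of the counting measures of the $Y_N$ converges vaguely to that of a multiset $Y_\infty$, which also satisfies the second bound in (12). Since $K(x)^2=O(x^{-2})$, that bound makes the tails of the sums defining $\Gamma$ and $\Lambda$ uniformly small. Therefore
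$$|\Gamma(Y_\infty)|\le\rho',\qquad \Lambda(Y_\infty-z)=\rho$$
for all rational $z$, and by continuity for all real $z$.

By Lemma 5.1, $Y_\infty=x_0+\rho^{-1}\mathbb Z$. The function $e^{2\pi i\rho x}$ is constant on this set. So $|\Gamma(Y_\infty)|=\Lambda(Y_\infty)=\rho>\rho'$, a contradiction. ∎

## 6. Conclusions

For $\rho\ge1$ in the ranges where Corollary 4.1 gives the limit, the Monte Carlo cardinal series of [15] becomes asymptotically minimax after two changes. It is shrunk by a constant factor, and the independent points are replaced by a comb design. By Corollary 4.2, no choice of estimator can make up for omitting the second change. Sequential sampling and nonlinear estimation bring no further gain. Without noise and at the Nyquist rate, the risk falls from $P$ to $P/4$. The upper bounds use only that the errors are centred, uncorrelated, of variance $\sigma^2$ and independent of the design.

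Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [16], who considered spectral estimation. In computer graphics it was developed by Dippé and Wold [3]. Heck, Schlömer and Deussen [5] proposed planar patterns whose spectrum vanishes near the origin and is flat elsewhere, and produced them numerically. Our flatness condition is a one-dimensional, band-averaged form of that idea. Here it is met exactly, and is shown to give optimality among all procedures. Point processes with a spectral gap are also known as stealthy; see [8].

The closest exact result we know is due to Mathé [10]. He showed that the optimal root-mean-square error of linear Monte Carlo integration with $n$ nodes, on the unit ball of $L^2$, is $1/(1+\sqrt n)$. That is the case of a projection of rank one. Formula (1) has the same form, with $n$ replaced by the number $\rho$ of observations per cardinal function. Non-integer values, and with them Theorems 3.1 and 5.1, do not arise in rank one. For projections of high rank, the bounds for randomized least squares that we know of [1], [7] are optimal up to constant or logarithmic factors in the error or the sample size.

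Several of the tools are standard. Random shifts of grids are due to Cranley and Patterson [2], and spectral variance formulas like Lemma 1.1 are used in [13]. The offsets in Lemma 3.2 form a mixture of determinantal processes [9]. Lower bounds from Gaussian priors concentrated on the class follow Pinsker [14]. Lemma 5.1 belongs to the theory of tiling by translates of a function [6]. It is an analogue, for arbitrary multisets, of the forced crystallization of periodic configurations described in [4].

Two questions remain open. We have not found the asymptotic value of $R_T(\rho)$ for $1<\rho<2$ and $\sigma^2<\rho P$. We also do not know for which non-integer $\rho\in(2,37/4)$ the bound $\Phi(\rho)$ is attained when $\sigma^2<\rho P$. The number $37/4$ comes from our construction and is not claimed to be sharp.
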